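# Optimal convergence rates for continuous-action planning at a given branching factor

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study discounted control of deterministic systems with a bounded scalar action, Lipschitz dynamics, and bounded Lipschitz rewards, when the discount factor γ and the Lipschitz constant $L_f$ of the dynamics satisfy $\gamma L_f<1$. After $n$ model calls, the optimistic planner OPC of Buşoniu, Páll, and Munos has a loss of the form $\exp(-\sqrt{2\kappa\log n})$, where κ depends on the branching factor $m$ of a near-optimal tree. For every $m>1$, we find the largest κ that a planner can guarantee uniformly in the state dimension, with bounds that match up to powers of $\log n$. It exceeds the exact constant of OPC by $\log(1/(\gamma L_f))$. Suppose further that the tree obeys a uniform lower bound with the same growth rate, and that $m$ is below the split factor $M$. Then randomized planners gain an additional term, which we determine, while deterministic planners gain nothing. In this case the hardest branching factor for randomized planning is $\sqrt M$.**

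## I. Introduction

This paper concerns the number of simulated transitions needed to find a near-optimal action sequence for a discounted nonlinear control problem. Optimistic planners bound this number without reference to the state dimension. They use instead a branching factor, the growth rate of the near-optimal part of a search tree.

For continuous actions, the first such guarantee is that of OPC [1]. This algorithm repeatedly cuts a box of action sequences into $M$ pieces, so its branching factor $m$ is at most $M$. For $m>1$, put

$$\alpha=\log\frac1\gamma,\qquad \beta=\log\frac1{\gamma L_f},\qquad \theta=\frac{\log m}{\log M},\qquad E_n(\kappa)=e^{-\sqrt{2\kappa\log n}}.$$

Theorem 6 of [1] bounds the loss of OPC by $E_n(\kappa_0)$ up to logarithmic factors, where $\kappa_0=\alpha^2(\tau-1)/(\tau^2\log m)$ and $\tau=\lceil(\log M)/\alpha\rceil$. Note that $\kappa_0<\alpha/\theta$.

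We determine how far this constant can be improved. Let $\mathcal P$ contain the problems of [1], in any dimension, whose near-optimal tree has at most $Cm^h$ nodes at each depth $h$. Let $\mathcal P^=$ contain those whose tree also has at least $m^h$ nodes, up to a fixed subexponential factor. For any sufficiently large fixed $C$, the worst-case loss is $E_n(\kappa)$ up to powers of $\log n$, with κ as follows.

| Planner | On $\mathcal P$ | On $\mathcal P^=$ |
|---|---|---|
| OPC, sampling at centers | $\kappa_1=\alpha/\theta$ | $\kappa_1$ |
| Best deterministic | $\kappa_2=\alpha/\theta+\beta$ | $\kappa_2$ |
| Best randomized | $\kappa_2$ | $\kappa_3=\alpha/\theta+\beta+\alpha/(1-\theta)$, for $m<M$ |

For example, take $L_f=1$ and $m=\sqrt M$. A worst-case accuracy that costs OPC $n$ calls then costs $n^{2/3+o(1)}$ calls, and $n^{2/5+o(1)}$ with randomization on $\mathcal P^=$. Neither exponent can be lowered.

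The lower bounds for general planners use state dimension $O(\sqrt{\log n})$. Some growth is unavoidable, because gridding a fixed bounded state space gives a polynomial rate, as in [10]. For planners that use only simulated rewards, like OPC and ours, the two randomized lower bounds already hold in dimension three.

Later work removed the need to know the Lipschitz constant [2] and treated hybrid inputs [3], with upper bounds of the same form. We know of no matching lower bound in terms of $m$. For finitely many actions, lower bounds come from hiding a reward in a tree [4], [5]. Lower bounds for Lipschitz systems in terms of horizon and dimension appear in [6], [7]. Like [7], we store past actions in the state and hide a bump there. The added difficulty is to control the near-optimal tree at every depth. For static Lipschitz optimization with error certificates in fixed dimension, the instance-dependent cost is known [8], [9], and randomization saves only a constant factor when the Lipschitz bound is not tight [9]. Our randomized gain concerns the actual loss and comes without a certificate.

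Our algorithm combines familiar devices: dynamic programming on a trellis [11], merging nodes of a planning tree [12], and uniform sampling from level sets [14]. Squared-logarithm counts for systems with fading memory appear in approximation theory [13].

Section II defines the problem classes and Section III gives the algorithm. Sections IV and V prove the upper and lower bounds, and Section VI concludes.

## II. Problem statement

Let $x_{k+1}=f(x_k,u_k)$, with states in $X\subseteq\mathbb R^p$, actions in $U=[0,1]$, and $x_0$ fixed. A sequence $u\in U^\infty$ earns rewards $r_k(u)=\rho(x_k,u_k)$. Its value is $v(u)=\sum_k\gamma^kr_k(u)$ and its loss is $v^*-v(u)$, where $v^*=\sup v$. We fix $\gamma\in(0,1)$ and $L_f,L_\rho>0$, and adopt the conditions of [1].

*Assumption 1:* Rewards lie in $[0,1]$. For some norm, $f$ and $\rho$ are Lipschitz with constants $L_f$ and $L_\rho$ in the distance $\|x-x'\|+|u-u'|$. Moreover, $\gamma L_f<1$.

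Then $v$ is continuous on the compact space $U^\infty$, so $v^*$ is attained. Write $\mathcal N(\varepsilon)$ for the set of sequences with loss at most ε, and $\mu(\varepsilon)$ for its volume under the product Lebesgue measure.

A *planner* knows $X$, $x_0$, and all constants. It evaluates $(f,\rho)$ at no more than $n$ adaptively chosen points of $X\times U$, and returns a sequence. For randomized planners we consider the expected loss.

We recall the tree of [1], for a fixed integer $M\ge2$. The root is $U^\infty$. A box with side lengths $d_j$ is cut into $M$ equal parts along the first dimension that maximizes $\gamma^jd_j$. All boxes at depth $h$ therefore have the same shape, in which the dimensions $j<K_h$ have been cut. Their diameter is

$$\delta_h=L_v\sum_{j\ge0}\gamma^jd_j,\qquad L_v=\frac{\max\{1,L_\rho\}}{1-\gamma L_f}>1.$$

The b-value of a box is $\delta_h$ plus the discounted sum of the first $K_h$ rewards of a sample in the box. OPC always expands a leaf of largest b-value. Let $\mathcal T_h^*$ be the set of boxes at depth $h$ with b-value at least $v^*$.

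*Definition 2:* Fix $m\in(1,M]$ and $C\ge1$. The class $\mathcal P$ consists of the problems, of any dimension, that satisfy Assumption 1 and $|\mathcal T_h^*|\le Cm^h$ for all $h$. The subclass $\mathcal P^=$ also requires $|\mathcal T_h^*|\ge m^h(h+1)^{-C\sqrt h}$ for all $h$.

The first inequality is the one that defines the branching factor in [1]. The second says that this description of the tree is accurate at all depths.

Constants in $O(\cdot)$ may depend on $\gamma,L_f,L_\rho,M,m$ and, in Section IV only, on $C$. The symbols $\tilde O$ and $\tilde\Omega$ also hide powers of $\log n$, and $n$ is always taken large.

## III. Planning on a graph of boxes

Iterating the Lipschitz inequalities gives

$$\gamma^k|r_k(u)-r_k(u')|\le L_\rho\sum_{j\le k}e^{-\alpha j-\beta(k-j)}|u_j-u_j'|.\tag{1}$$

OPC sums this over $k$, which leaves the weight $\gamma^j$ on action $j$. A single reward depends on old actions more weakly, by the factor $e^{-\beta(k-j)}$. Many boxes can therefore share one simulation of that reward.

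Fix an integer $q\ge2$, and let $K$ be the smallest integer with $\gamma^K\le2^{-q}$. For stages $t=0,\dots,q$ and $0\le j\le k<K$, define

$$s_t(j,k)=\max\Big\{0,\Big\lceil t-\frac{\alpha j+\beta(k-j)}{\log2}\Big\rceil\Big\}.$$

A *cell* of stage $t$ and layer $k$ restricts each $u_j$, $j\le k$, to a dyadic interval of length $2^{-s_t(j,k)}$. Endpoints are assigned so that intervals of equal length partition $U$ and these partitions are nested. The *weight* of the cell is $\gamma^kr_k$ at the midpoints of its intervals, which takes $k+1$ calls to compute. At stage 0 each layer has one cell, and each cell divides into at most $2^K$ cells at the next stage.

Join two cells of the same stage in consecutive layers if they intersect, and join a root of weight zero to layer 0. A *path* runs from the root to layer $K-1$. Since $s_t(j,k)$ is nonincreasing in $k$, the cells of a path intersect in a box with sides $2^{-s_t(j,j)}$, $j<K$. These boxes partition $U^\infty$. Let $\hat v_t(u)$ be the total weight of the path whose box contains $u$.

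*Lemma 3:* For all $u$ and $t\le q$,

$$|\hat v_t(u)-v(u)|\le e_t:=\big(L_\rho K^2+(1-\gamma)^{-1}\big)2^{-t}.$$

*Proof:* By (1), layer $k$ contributes an error of at most $L_\rho(k+1)2^{-t}$. The omitted rewards contribute at most $\gamma^K/(1-\gamma)$. ■

The algorithm keeps a set of active cells. A path through active cells is *good* if its weight is within $3e_t$ of the largest weight $\hat v_t^*$ of such a path. Forward and backward dynamic programming find the cells and edges of good paths without listing the paths.

**Algorithm 1** Refine($q$)

1. Activate all cells of stage 0.
2. For $t=0,\dots,q$:
   - Compute the weights of the active cells of stage $t$.
   - Find the cells and edges that lie on good paths.
   - If $t<q$, divide these cells and activate the pieces.
3. At stage $q$, output a sequence $\hat u$ in the box of a heaviest active path. Also output the union $G$ of the boxes of all paths each of whose edges lies on some good path.

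The *deterministic planner* runs Refine(2), Refine(3), and so on until it has used $n/2$ calls. It returns the last completed $\hat u$.

The *randomized planner* continues from there, with $H=\lceil\log n\rceil$. It draws $\lfloor n/(2H)\rfloor-1$ independent uniform sequences from the last completed $G$. It simulates these and $\hat u$ for $H$ steps, and returns the one with the best truncated value. The boxes have equal volume, so sampling only requires counting paths by backward recursion.

Neither planner uses $m$ or $C$.

## IV. Analysis

We begin with an a posteriori guarantee (Proposition 4). We then translate the branching factor into volumes (Lemma 5), count the cells created (Lemma 6), and deduce the rates (Theorem 7).

*Proposition 4:* At stage $t$, the path of every sequence in $\mathcal N(e_t)$ is good, and the box of every good path lies in $\mathcal N(5e_t)$. The output $\hat u$ has loss at most $2e_q$, and

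$$\mathcal N(e_q)\subseteq G\subseteq\mathcal N\big((3K+2)e_q\big).$$

*Proof:* By induction on $t$, the path of any $u\in\mathcal N(e_t)$ is active. This includes an optimal sequence, so Lemma 3 gives $|\hat v_t^*-v^*|\le e_t$. Hence $\hat v_t(u)\ge v^*-2e_t\ge\hat v_t^*-3e_t$, and the path of $u$ is good. This closes the induction and gives the first inclusion. The bounds $5e_t$ and $2e_q$ follow from Lemma 3.

For the second inclusion, let $F(c)$ be the largest weight of an active continuation from $c$, counting $c$ itself. If the edge $(c,c')$ lies on a good path, then

$$\text{weight}(c)+F(c')\ge F(c)-3e_q.$$

Otherwise, replacing that path's continuation from $c$ would give a weight above $\hat v_q^*$. Summing over $K$ edges, every path used in $G$ has weight at least $\hat v_q^*-3Ke_q$. Lemma 3 completes the proof. ■

From now on, let $D(S)=(1-\theta)S^2/(2\alpha)$ and $c_0=(L_v-1)/(1-\gamma)$.

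*Lemma 5:* Let $h\ge1$. Under Assumption 1,

$$\gamma^{K_h}/M\le\gamma^jd_j\le\gamma^{K_h-1}\quad(j<K_h),\tag{2}$$

so $h\log M=\alpha K_h^2/2+O(K_h)$ and $\delta_h=O(K_h\gamma^{K_h})$. Every $u$ in a box of depth $h$ and b-value $b$ satisfies

$$b-2\delta_h\le v(u)\le b-c_0\gamma^{K_h}.\tag{3}$$

Consequently,

$$\mu(c_0\gamma^{K_h})\le M^{-h}|\mathcal T_h^*|\le\mu(2\delta_h),\tag{4}$$

and for $S\ge2$,

$$\log\mu(e^{-S})\le-D(S)+O(S)\quad\text{on }\mathcal P,\tag{5}$$

$$\log\mu(e^{-S})\ge-D(S)-O(S\log S)\quad\text{on }\mathcal P^=.\tag{6}$$

*Proof:* The maximum of $\gamma^jd_j$ does not increase with depth. It is at least $\gamma^{K_h}$, and it equalled $\gamma^{K_h-1}$ when dimension $K_h-1$ was first cut. Each cut dimension attained the maximum just before its last cut. This gives (2), and the next two estimates follow from $\prod_jd_j=M^{-h}$ and the definition of $\delta_h$.

By (1), the $K_h$-step values of $u$ and of the sample differ by at most $L_v\sum_{j<K_h}\gamma^jd_j$. The remaining value of $u$ lies in $[0,\gamma^{K_h}/(1-\gamma)]$. This proves (3). So the boxes of $\mathcal T_h^*$ cover $\mathcal N(c_0\gamma^{K_h})$ and lie in $\mathcal N(2\delta_h)$, which is (4).

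Finally, $K_h$ takes every positive integer value, and

$$(m/M)^h=\exp\big(-D(\alpha K_h)+O(K_h)\big).\tag{7}$$

The left side of (4) with $\alpha K_h=S-O(1)$ gives (5), which is trivial for bounded $S$. The right side with $\alpha K_h=S+O(\log S)$ gives (6). ■

*Lemma 6:* On $\mathcal P$, the numbers of model calls and of arithmetic operations in Refine($q$) are at most

$$\exp\Big(\frac{(q\log2)^2}{2\kappa_2}+O(q\log q)\Big).$$

*Proof:* We count the cells of stage $t$ and layer $k$ that meet $\mathcal N(5e_t)$. Take an integer $t'\in[0,t]$, and write $R=t\log2$ and $S=t'\log2$.

A box of stage $t'$ has volume at least

$$\exp\Big(-\sum_j(S-\alpha j)_+-K\Big)\ge\exp\Big(-\frac{S^2}{2\alpha}-O(q)\Big).$$

If it meets $\mathcal N(5e_t)$, then it lies in $\mathcal N(7e_{t'})$ by Lemma 3. Since $7e_{t'}=e^{-S+O(\log q)}$, (5) shows that there are at most $\exp(\theta S^2/(2\alpha)+O(q\log q))$ such boxes.

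The number of cells of stage $t$ and layer $k$ that meet one such box has logarithm

$$\sum_{j\le k}\big(s_t(j,k)-s_{t'}(j,j)\big)_+\log2\le\sum_{i\ge0}(R-S-\beta i)_++K\le\frac{(R-S)^2}{2\beta}+O(q).$$

The sum $\theta S^2/(2\alpha)+(R-S)^2/(2\beta)$ equals $R^2/(2\kappa_2)$ at $S=R\kappa_1/\kappa_2$. Rounding $t'$ to an integer changes it by $O(q)$.

By Proposition 4, this bounds the number of cells on good paths. Each has at most $2^K$ pieces, and each piece needs at most $K$ calls and has at most $2^q$ outgoing edges. These factors, and the sum over stages and layers, contribute $e^{O(q)}$. ■

*Theorem 7:* The following bounds hold uniformly over the stated classes.

(i) On $\mathcal P$, both planners have loss $\tilde O(E_n(\kappa_2))$.

(ii) On $\mathcal P^=$ with $m<M$, the randomized planner has expected loss $\tilde O(E_n(\kappa_3))$.

(iii) On $\mathcal P$, OPC has loss $\tilde O(E_n(\kappa_1))$.

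*Proof:* (i) By Lemma 6, the last completed run has $q\log2\ge\sqrt{2\kappa_2\log n}-O(\log\log n)$. Since $(3K+2)e_q=O(q^32^{-q})$, we have

$$(3K+2)e_q\le e^{-S}\quad\text{for some }S=\sqrt{2\kappa_2\log n}-O(\log\log n).$$

Now apply Proposition 4. Comparing truncated values adds at most $\gamma^H/(1-\gamma)=O(n^{-\alpha})$, which is negligible.

(ii) Let $T=\sqrt{2\kappa_3\log n}-c\log\log n$. If $e_q\le e^{-T}$, then $\hat u$ is already accurate enough. Otherwise $\mathcal N(e^{-T})\subseteq G\subseteq\mathcal N(e^{-S})$. By (5) and (6), each draw lands in $\mathcal N(e^{-T})$ with probability at least

$$\exp\big(D(S)-D(T)-O(\sqrt{\log n}\,\log\log n)\big),$$

with a constant independent of $c$. The definition of $\kappa_3$ gives

$$D(\sqrt{2\kappa_3\log n})-D(\sqrt{2\kappa_2\log n})=\log n.$$

For a large constant $c$, the probability is therefore at least $e^{\sqrt{\log n}}/n$. All draws fail with probability at most $1/n$, and the loss never exceeds $1/(1-\gamma)$.

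(iii) By [1, Proposition 3], OPC expands only boxes of the sets $\mathcal T_h^*$, and its loss is at most the smallest diameter expanded. Expanding all such boxes down to depth $h$ costs $O(h^2m^h)$ calls. So OPC reaches a depth with $h\log m\ge\log n-O(\log\log n)$, and Lemma 5 bounds the diameter there. ■

Parts (i) and (ii) use only the volume bounds (5) and (6), which hold for ordinary peaks. Suppose, for instance, that the loss is within constant factors of $\sum_j\gamma^j|u_j-u_j^*|^2$. Then $\mathcal N(e^{-S})$ lies between two boxes whose first $S/\alpha+O(1)$ sides have orders $\sqrt{e^{\alpha j-S}/S}$ and $\sqrt{e^{\alpha j-S}}$. Both volume bounds follow, with $\theta=1/2$.

## V. Lower bounds

*Theorem 8:* There is $C_0=C_0(\gamma,L_f,L_\rho,M,m)$ such that the following hold for $C\ge C_0$ and all large $n$.

(i) Every planner has expected loss $\tilde\Omega(E_n(\kappa_2))$ on some problem in $\mathcal P$.

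(ii) Every deterministic planner has loss $\tilde\Omega(E_n(\kappa_2))$ on some problem in $\mathcal P^=$.

(iii) If $m<M$, every planner has expected loss $\tilde\Omega(E_n(\kappa_3))$ on some problem in $\mathcal P^=$.

(iv) OPC with samples at centers has loss $\tilde\Omega(E_n(\kappa_1))$ on some problem in $\mathcal P^=$.

The problems may depend on $n$. Their dimension is $O(\sqrt{\log n})$ in (i)–(iii) and two in (iv). The bounds hold even if the planner is given $f$.

### A. A problem with prescribed branching factor

We describe problems by stage costs, using the following lemma.

*Lemma 9:* Let $N>k\ge1$. Suppose each cost $\ell_j\in[0,c]$ is a function of the window $(u_{j-k},\dots,u_j)$, ignoring negative times, and is the same function for all $j\ge N$. Suppose it is $c$-Lipschitz in the distance $\max_{0\le i\le k}L_f^i|u_{j-i}-u'_{j-i}|$. Put $\eta=\min\{1,L_\rho\}/c$. Then some problem of dimension $k+1$ satisfies Assumption 1 and has rewards $r_j=1-\eta\ell_j$. Its dynamics do not depend on the costs, and one call evaluates one cost at one window.

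*Proof:* Use the maximum norm. The state consists of a clock and the register $(L_fu_{j-1},\dots,L_f^ku_{j-k})$. The register is updated by shifting in the action and multiplying by $L_f$.

The clock takes the values $a_j=R(\min\{1,L_f\}/2)^j$ for $j<N$ and $a_N=0$, and moves from $a_j$ to $a_{\min\{j+1,N\}}$. For $i<j$ we have $a_i-a_j\ge a_i/2$, while the successors differ by at most $L_fa_i/2$. So $f$ is $L_f$-Lipschitz.

The reward is $L_\rho$-Lipschitz at each clock value. It is so globally once $R$ is large enough that the clock values are $1/L_\rho$ apart. ■

All costs below meet these conditions with one constant $c$ depending only on $L_f$, so η is fixed. Write $\Lambda=\sum_j\gamma^j\ell_j$. When $\min\Lambda=0$, the loss is $\eta\Lambda$.

The basic problem confines the actions to a narrowing funnel of widths

$$w_j=\gamma^{j/\theta-j}(j+1)^{-2/\theta}.$$

This sequence is log-convex and decreases from 1 to 0. Let $g$ be piecewise linear, with $g(w_j)=w_{j+1}$ and $g(0)=0$. By convexity of $(w_j)$, $g$ is increasing and 1-Lipschitz. By log-convexity, $g(y)\ge yw_{j+1}/w_j$ for $y\le w_j$. Define the costs

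$$\varphi_0=0,\qquad\varphi_j(u)=\big(u_j-g(u_{j-1})\big)_+.$$

Put $W_j=[w_j/(j+2),\,w_j/(j+1)]$. The lower bound on $g$ shows that $\varphi_j=0$ whenever $u_{j-1}\in W_{j-1}$ and $u_j\in W_j$.

For $S\ge2$, let $J=\lfloor S/\alpha\rfloor$ and

$$\omega_j(S)=\min\{1,\max\{w_j,e^{\alpha j-S}\}\},\qquad V(S)=\prod_j\omega_j(S).$$

The factors with $j>J$ equal 1. Let $B_S$ be the box with sides $W_j$ for $j\le\theta S/\alpha$, and $[0,\omega_j(S)]$ otherwise.

*Lemma 10:* For $S\ge2$:

(a) $-O(S\log S)\le\log V(S)+D(S)\le-(S/\alpha)\log S+O(S)$.

(b) If $\sum_{j\le J}\gamma^j\varphi_j(u)\le e^{-S}$, then $u_j\le2\omega_j(S)$ for $j\le J$.

(c) $B_S$ has volume at least $V(S)e^{-O(S\log S)}$, and $\sum_{j\le J}\gamma^j\varphi_j\le Je^{-S}$ on $B_S$.

*Proof:* (a) For $j\le J$,

$$\log\omega_j(S)=\alpha j-S+\Big(S-\frac{\alpha j}\theta-\frac2\theta\log(j+1)\Big)_+.$$

Without the term in $\log(j+1)$, the sum over $j\le J$ is $-D(S)+O(S)$. That term lowers the sum by at most $O(S\log S)$. For large $S$ it acts in full on all $j\le\theta S/(2\alpha)$, so it lowers the sum by at least $(S/\alpha)\log S-O(S)$.

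(b) Since $g$ is increasing and 1-Lipschitz, induction gives $u_j\le w_j+\sum_{i\le j}\varphi_i\le w_j+e^{\alpha j-S}$.

(c) For $j\le\theta S/\alpha$, we have $\varphi_j=0$ and $\omega_j(S)\le\gamma^{j/\theta-j}\le(j+2)^{O(1)}|W_j|$. For the other $j\le J$, we have $\varphi_j\le u_j\le\omega_j(S)=e^{\alpha j-S}$. ■

*Lemma 11:* Suppose $\min\Lambda=0$, and consider the following conditions for all $S\ge2$.

(U) The set $\{\Lambda<e^{-S}\}$ has volume at most $e^{O(S)}V(S)$.

(L) $\Lambda=O(Se^{-S})$ on a set of volume at least $V(S)e^{-O(S\log S)}$.

If $C$ is large in terms of the implied constants, then (U) places the problem in $\mathcal P$, and (U) with (L) places it in $\mathcal P^=$.

*Proof:* Bounded depths are absorbed in $C$, since $1\le|\mathcal T_h^*|\le M^h$. For other depths write $K=K_h$, and take $S=\alpha K-\log K-O(1)$ with $2\delta_h<\eta e^{-S}$. By (4), (7), (U), and Lemma 10(a),

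$$\log\frac{|\mathcal T_h^*|}{m^h}\le D(\alpha K)-D(S)-K\log K+O(K)\le-\theta K\log K+O(K).$$

The right side is bounded above, which proves the first claim.

Next take $S=\alpha K+O(\log K)$ so that the set in (L) lies in $\mathcal N(c_0\gamma^K)$. Then (4), (7), and Lemma 10(a) give $|\mathcal T_h^*|\ge m^he^{-O(K\log K)}$. Since $K=O(\sqrt h)$, the second claim follows. ■

### B. Hiding the optimum in the funnel

For a large constant $c_1$, set

$$\sigma=\sqrt{2\kappa_2\log n}+c_1\log\log n,\qquad k=\lfloor\sigma/\kappa_2\rfloor,\qquad\varrho=e^{\alpha k-\sigma}\le1.$$

On prefixes of length $k+1$, use the distance $d(u,z)=\max_{j\le k}L_f^{k-j}|u_j-z_j|$. A ball of radius $\varrho$ has half-widths $\varrho_j=e^{\alpha j+\beta(k-j)-\sigma}$, and

$$\log\frac{\varrho_j}{|W_j|}=-\sigma+\kappa_1j+\beta(k-j)+O(\log\sigma).\tag{8}$$

This is negative for large $n$, because $\max\{\kappa_1,\beta\}<\kappa_2$. Hence, for $j\le k$ and $S\ge\sigma$,

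$$e^{\alpha j-S}\le\varrho_j\le|W_j|\le w_j=\omega_j(S).\tag{9}$$

Let $W=\prod_{j\le k}W_j$. A ball of radius $2\varrho$ covers at most the fraction

$$\pi:=\prod_{j\le k}\frac{4\varrho_j}{|W_j|}=\exp\Big(-\frac{\sigma^2}{2\kappa_2}+O(\sigma\log\sigma)\Big)\tag{10}$$

of $W$, where the estimate comes from summing (8). We choose $c_1$ so that $(n+1)\pi\le1/2$. By (9), a ball of radius $\varrho$ centered in $W$ covers at least the fraction $4^{-k-1}\pi$. Also, for $S\ge\sigma$ the first $k+1$ sides of $B_S$ form $W$.

*Proof of Theorem 8(i):* Use the costs $\varphi_j$, and for $z\in W$ add at step $k$ the cost

$$\nu_z(u)=\min\{\varrho,\,(d(u,z)-\varrho)_+\}.$$

The sequence $(z,0,0,\dots)$ has $\Lambda=0$, and Lemma 10(b) gives (U). Every $u$ with $d(u,z)\ge2\varrho$ has loss at least $\eta e^{-\sigma}$.

Fix the planner's random seed, and run it with $\nu_z$ replaced by the constant $\varrho$. Its calls at step $k$ and its output determine at most $n+1$ prefixes. A uniform $z\in W$ is at distance at least $2\varrho$ from all of them with probability at least $1/2$. For such $z$, the run on the true problem is identical and loses at least $\eta e^{-\sigma}$. Averaging over seeds yields a $z$ with expected loss at least $\eta e^{-\sigma}/2$. ■

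These problems also satisfy (L), with a constant depending on $n$, so their branching factor is exactly $m$. The uniformity required in $\mathcal P^=$ is therefore essential to Theorem 7(ii).

*Proof of Theorem 8(ii):* Run the planner with the constant extra cost $\varrho$, and let $Z$ be the resulting set of at most $n+1$ prefixes. Replace the extra cost by $(\varrho-d(u,Z))_+$. The run is unchanged.

The new extra cost vanishes on at least half of $W$. Thus $\min\Lambda=0$, and the output loses at least $\eta e^{-\sigma}$. Condition (U) holds as before. For (L), use Lemma 10(c): if $S\le\sigma$, the discounted extra cost is at most $e^{-S}$, and if $S>\sigma$, it vanishes on at least half of $B_S$. ■

### C. Hiding the optimum while the tree grows regularly

In part (i), the near-optimal volume drops abruptly, by about the factor π, at accuracy $e^{-\sigma}$. This is not allowed in $\mathcal P^=$. We therefore add a slightly suboptimal second funnel, which supplies the missing volume down to an accuracy $e^{-T}$. We also widen the first funnel, so that it has the right volume from there on.

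*Proof of Theorem 8(iii):* The function $V$ is continuous, nonincreasing, and tends to zero. So there is $T>\sigma$ with $V(T)=\pi V(\sigma)$. By Lemma 10(a) and (10),

$$D(T)=D(\sigma)+\frac{\sigma^2}{2\kappa_2}+O(T\log T).$$

Since $\theta<1$, this gives $T=\sqrt{2\kappa_3\log n}+O(\log\log n)$.

Put $\xi_j=\omega_j(T)/\omega_j(\sigma)\le1$. Then $\prod_j\xi_j=\pi$, and $\xi_j=1$ both for $j\le k$ and for $j\ge T/\alpha$. Write $\xi y$ for the coordinatewise product. For $z\in W$, define two families of costs:

$$\ell_j^0(y)=\varphi_j(y)+\mathbf 1_{j=0}\,e^{-T},$$

$$\ell_j^1(y)=\varphi_j(\xi y)+\big(y_j-\omega_j(\sigma)\big)_++\mathbf 1_{j=k}\,\nu_z(y).$$

We place them at opposite ends of the action interval. Set $u_j^0=u_j$ and $u_j^1=1-u_j$. Split $3u_j^i=y_j^i+\chi_j^i$, where $y_j^i=\min\{1,3u_j^i\}$, and let $\chi_{-1}^i=0$. The stage cost is

$$\ell_j(u)=\min_{i\in\{0,1\}}\big\{\ell_j^i(y^i)+\chi_j^i+\chi_{j-1}^i\big\}.$$

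Lemma 9 applies. The sequence with $3u^1=(z,0,0,\dots)$ has $\Lambda=0$.

*Condition (U).* Let $\Lambda(u)<e^{-S}$, and choose a minimizing index at each step. We always have $\chi_j^0+\chi_j^1\ge1$ for $j\ge0$, so a change of index between steps $j-1$ and $j$ forces $\Lambda\ge\gamma^j$. Hence one index $i$ serves for all $j\le J$. For these $j$, each term of the cost is at most $e^{\alpha j-S}\le\omega_j(S)$.

If $i=0$, Lemma 10(b) gives $u_j^0\le\omega_j(S)$. These sequences have volume at most $V(S)$.

If $i=1$, the second term of $\ell_j^1$ and Lemma 10(b) give, respectively,

$$u_j^1\le\max\{\omega_j(\sigma),\omega_j(S)\},\qquad u_j^1\le\omega_j(S)/\xi_j.\tag{11}$$

For $S\le\sigma$, the first bound gives volume at most $V(S)$.

For $S>\sigma$, we have $k\le J$ and $\nu_z(y^1)<\varrho$, so $d(y^1,z)<2\varrho$. By (9), also $\chi_j^1\le\varrho_j$ for $j\le k$. Each of these $u_j^1$ thus lies in a fixed interval of length at most $4\varrho_j$. The first $k+1$ coordinates therefore have volume at most $\pi\prod_{j\le k}w_j$. We apply (11) to the other coordinates:

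- If $\sigma<S\le T$, the volume is at most $\pi V(\sigma)=V(T)\le V(S)$.
- If $S>T$, the volume is at most $\pi V(S)/\prod_j\xi_j=V(S)$.

This proves (U).

*Condition (L).* We restrict only the coordinates $j\le J$, since later costs contribute $O(e^{-S})$.

For $S\le T$, require each $3u_j^0$ to lie in the corresponding side of $B_S$. Then $\Lambda=O(Se^{-S})$ by Lemma 10(c), on a set of volume $3^{-J-1}\operatorname{vol}(B_S)$.

For $S>T$, require each $3\xi_ju_j^1$ to lie in the corresponding side of $B_S$, and require $d(y^1,z)\le\varrho$. Then $3u_j^1\le\omega_j(S)/\xi_j\le\omega_j(\sigma)\le1$. With index 1, only the terms $\varphi_j(\xi y^1)$ remain, so again $\Lambda=O(Se^{-S})$. The volume is at least

$$3^{-J-1}\operatorname{vol}(B_S)\,\frac{4^{-k-1}\pi}{\prod_j\xi_j}=e^{-O(S)}\operatorname{vol}(B_S).$$

Lemma 10(c) now gives (L), so every one of these problems lies in $\mathcal P^=$.

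*The loss.* Suppose $\Lambda(u)<e^{-T}$. Index 0 is impossible because of its initial cost, so the proof of (U) with $S=T$ shows that $d(y^1,z)<2\varrho$. Calls depend on $z$ only through $\nu_z(y^1)$. The argument of part (i), applied to the prefixes $y^1$, yields a $z$ with expected loss at least $\eta e^{-T}/2$. ■

In parts (i) and (iii), the long register serves only to keep $z$ out of the dynamics. The same rewards arise from three state variables: the clock, $L_fu_{j-1}$, and a running distance. The last one starts at $\zeta_0=0$ and follows

$$\zeta_{j+1}=L_f\max\{\zeta_j,|y_j-z_j|/3\}\quad(j<k),$$

where $y=u$ in (i) and $y=y^1$ in (iii). Then $d(y,z)=\max\{3\zeta_k,|y_k-z_k|\}$. Clip ζ at a level that it never reaches, reset it after step $k$, and enlarge $R$ so that the dependence on the clock remains Lipschitz. Both bounds therefore hold in dimension three for planners that observe only rewards along trajectories from $x_0$.

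### D. The exact rate of OPC

*Proof of Theorem 8(iv):* First use the costs $\varphi_j$, with a constant $\varepsilon\le1$ added at step 0. The loss does not depend on ε, and it satisfies (6) by Lemma 10. Choose $h$ with

$$\alpha K_h=\sqrt{2\kappa_1\log n}+c_2\log\log n+O(1),$$

and write $K=K_h$. For a large constant $c_2$, Lemma 5 gives $M^h\mu(c_0\gamma^K/2)>n$.

So more than $n$ boxes of depth $h$ meet $\mathcal N(c_0\gamma^K/2)$, and OPC cannot expand them all. One of them, or one of its ancestors, is always a leaf. By (3), this leaf has b-value at least $v^*+c_0\gamma^K/2$. Sample values never exceed $v^*$, so every expanded box has diameter at least $c_0\gamma^K/2$.

By Lemma 5, every box created then has at most $K+O(\log K)$ cut dimensions, and its first side has length at least $\gamma^KK^{-O(1)}$. All sampled first actions therefore belong to the set $Z$ of centers of $M$-adic intervals of at least that length. This set does not depend on ε, and $|Z|\le\gamma^{-K}K^{O(1)}$.

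Set $\varepsilon=1/(8|Z|)$, and replace the constant cost by $(\varepsilon-\operatorname{dist}(u_0,Z))_+$. The run of OPC is unchanged. The new cost vanishes on at least half of $W_0=[1/2,1]$, so $\min\Lambda=0$, and (U) and (L) follow from Lemma 10. The output starts with an action in $Z$, and so loses at least $\eta\varepsilon=\tilde\Omega(E_n(\kappa_1))$. ■

## VI. Conclusions and future work

Under the assumptions of OPC, the best dimension-free rate at any branching factor $m>1$ has the constant $\alpha/\theta+\beta$. OPC attains the first term, and sharing reward evaluations between boxes supplies the second. When the tree follows its growth rate uniformly and $m<M$, randomization adds $\alpha/(1-\theta)$. The resulting constant is unchanged when $m$ is replaced by $M/m$, and is smallest at $m=\sqrt M$.

The results are asymptotic and do not cover $m=1$. We have not optimized the logarithmic factors or tested the algorithm numerically. The same questions for vector actions, and for state-observing planners in a prescribed dimension, are left open here.
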